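\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}

\title{An elementary proof of uniform consistency for sequential kernel embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh, Xu, and Gretton estimate mediated and time-varying dose response curves by composing two kernel ridge regressions, and they derive uniform rates from Sobolev norm learning theory. We give a short, self-contained proof of their theorem by computing second moments. The proof uses no exponential inequality, and it needs no event on which the empirical and population covariance operators are comparable. Uniformity in the dose comes from an algebraic factorization of the estimator. The conclusion is somewhat stronger than the original: the rates hold in expectation at every sample size, for possibly unbounded outcomes, and over a wider range of smoothness.
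\end{abstract}

\section{Introduction}

We revisit the estimation of dose response curves when a continuous treatment changes an intermediate variable, which in turn changes the outcome. The intermediate variable may be a mediator, or it may be a confounder of a later treatment. In either case the curve is an integral of a regression, first against a conditional distribution and then against a marginal one.

\citet{SXG}, henceforth SXG, estimate this integral with two kernel ridge regressions in a reproducing kernel Hilbert space (RKHS). One predicts the outcome and the other predicts the features of the intermediate variable. Their main result, stated for mediation in their Theorem~4.2 and for time-varying treatments in their Theorem~5.2, is
$$
\|\hat\theta-\theta_0\|_\infty=O_p\left(n^{-\frac12\frac{c-1}{c+1/b}}+n^{-\frac12\frac{c_1-1}{c_1+1/b_1}}\right),
$$
where $(c,c_1)$ measure the smoothness of the two regressions and $(b,b_1)$ measure spectral decay.

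The hard part of that proof is imported. It is an RKHS norm rate for ridge regression with scalar and with infinite dimensional responses. The imported theorems use a Bernstein inequality for random operators to show that the regularized empirical covariance $\hat T+\lambda$ is comparable to its population version $T+\lambda$ once $n$ is large. Is such a comparison needed?

We show that it is not. Our contribution has three parts.

First, we prove the ridge rate directly, for both kinds of response at once (Lemma~\ref{lem:ridge}). Spectral decay matters only for the noise term, whose variance is controlled by the trace of $\hat T(\hat T+\lambda)^{-2}$. That operator is at most $1/\lambda$ and also at most $\hat T/\lambda^2$. One bound is constant and the other is linear in $\hat T$. So when the trace is computed in the eigenbasis of $T$, all we need to know about $\hat T$ is its mean. The rest of the error is a deterministic bias and one sample average.

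Second, we write the curve as a bounded trilinear function of three objects that do not depend on the dose (Proposition~\ref{prop:factor}). The estimator is the same function of their estimates, so the uniform bound follows from the triangle inequality.

Third, we obtain the theorem in a stronger form. It holds in expectation for every $n\geq1$, with a conditional second moment in place of a bounded outcome, and for smoothness in $(1,3]$ rather than $(1,2]$.

Proposition~\ref{prop:factor} and Appendix~\ref{sec:proofs} make up the entire proof. Appendix~\ref{sec:tails} is not needed for the theorem. It recovers the exponential tail bounds in the supplement of SXG, without their requirement that $n$ be large.

\section{Related work}

The identifying formulae are classical \citep{Robins,RG,Pearl,Imai}. The estimators and the rates are due to SXG. Their proof quotes regression bounds from \citet{SXG24}, which rest on \citet{FS} and \citet{Li}. Those two papers work with interpolation spaces, and they also cover weaker norms and misspecified targets, which we do not. For a time-fixed treatment, \citet{KW} obtain rates that adapt to the dose response itself, using a different estimator.

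Capacity dependent analyses of ridge regression usually compare $\hat T+\lambda$ with $T+\lambda$, either on a high probability event \citep{CDV} or through a second order resolvent expansion \citep{LGZ}. Two earlier arguments that avoid matrix concentration are closest to ours. \citet{SZ} give a short proof in RKHS norm, but it does not use spectral decay and so yields only the rate for $b=1$. \citet{MR} do use spectral decay, by means of exchangeability, the Sherman--Morrison formula, and operator convexity. Their bound concerns prediction error, and its bias term does not improve when $c>1$. Neither result gives the rate above.

Each of our steps has a precedent. We treat the bias and the random design essentially as \citet{SZ} treat the whole error. That the empirical effective dimension is on average at most the population one is used by \citet{SP} and \citet{LSP} for in-sample error, and by \citet{MR}. The factorization is the kernel chain rule of \citet{Song}, applied at a fixed dose. The range $c\leq3$ is known for scalar regression in RKHS norm; see e.g.\ \citet{SV}. What we add is the observation that, once the noise is separated from the design, these elementary steps give the full theorem.

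\section{RKHS assumptions}\label{sec:rkhs}

All Hilbert spaces are real and separable. We read $v\otimes z$ as the operator $h\mapsto\langle z,h\rangle v$, so $\cG\otimes\cH$ is the space of Hilbert--Schmidt operators from $\cH$ to $\cG$. A norm without a subscript is the Hilbert norm, which for operators is the Hilbert--Schmidt norm. Thus $\|v\otimes z\|=\|v\|\|z\|$ and $\|AB\|\leq\|A\|\|B\|_{\op}\leq\|A\|\|B\|$.

Observations are independent and identically distributed, and $E_n$ is the sample mean. Independent centered vectors $\xi_i$ are orthogonal in mean square, so
\begin{equation}\label{eq:var}
E\Big\|\sum_i\xi_i\Big\|^2=\sum_iE\|\xi_i\|^2;
\quad\text{in particular, } E\|(E_n-E)\xi\|^2\leq\frac{E\|\xi\|^2}{n}\text{ for any }\xi.
\end{equation}

Consider a response $V\in\cG$ and a regressor $W$ with features $Z=\phi(W)\in\cH$, where $\|Z\|\leq\kappa$. Put $T=E(Z\otimes Z)$ and $\hat T=E_n(Z\otimes Z)$. Let $\eta_1\geq\eta_2\geq\cdots$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $(e_j)$. Then $\sum_j\eta_j=E\|Z\|^2\leq\kappa^2$. Since $E\langle h,Z\rangle^2=\langle h,Th\rangle$, the operator $\hat T$ almost surely vanishes on the null space of $T$. That space therefore contributes nothing to the traces below.

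\begin{definition}[Smoothness and effective dimension]\label{def:bc}
Let $b\geq1$ and $c\in(1,3]$. The regression of $V$ on $W$ has parameters $(b,c)$ if, for some $G\in\cG\otimes\cH$ and $C<\infty$,
$$
E(V|W=w)=A\phi(w),\qquad A=GT^{(c-1)/2},\qquad \eta_j\leq Cj^{-b}.
$$
\end{definition}

\begin{remark}[Agreement with SXG]
For $c\leq2$, this is their Assumption~4.3 when $\cG=\mathbb R$, and their Assumption~4.4 when $\cG$ is an RKHS. They ask that $A^*$ be Hilbert--Schmidt from $\cG$ into the space $\cH^c$ with orthonormal basis $(\eta_j^{c/2}\varphi_j)$, where $\varphi_j=\eta_j^{-1/2}e_j$ are the $\mathbb L^2$ normalized eigenfunctions of the kernel. Because $T^{(c-1)/2}e_j=\eta_j^{c/2}\varphi_j$, this says exactly that $A^*=T^{(c-1)/2}G^*$ with $G$ Hilbert--Schmidt.
\end{remark}

Kernel ridge regression minimizes $E_n\|V-AZ\|^2+\lambda\|A\|^2$ over $A\in\cG\otimes\cH$. The first order condition gives
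\begin{equation}\label{eq:ridge}
\hat A=E_n(V\otimes Z)(\hat T+\lambda)^{-1}.
\end{equation}
Throughout, write $r(n,b,c)=n^{-(c-1)/\{2(c+1/b)\}}$.

\begin{lemma}[Ridge rate]\label{lem:ridge}
Suppose the regression of $V$ on $W$ has parameters $(b,c)$ and $E(\|V\|^2|W)\leq\sigma^2$. Set $\lambda=n^{-1/(c+1/b)}$. Then for every $n\geq1$,
$$
\big(E\|\hat A-A\|^2\big)^{1/2}\leq\big(\sigma\bar C^{1/2}+\|G\|+\kappa\|A\|\big)\,r(n,b,c),
$$
where $\bar C=\kappa^2$ if $b=1$ and $\bar C=C^{1/b}b/(b-1)$ if $b>1$.
\end{lemma}

The proof is in Appendix~\ref{sec:lemma}.

\section{Mediated response curves}\label{sec:med}

\subsection{Pearl's mediation formula}

Let $Y$ be the outcome, $D$ the treatment, $M$ the mediator, and $X$ the covariates. The mediated response $\theta_0^{ME}(d,d')$ is the mean outcome when the treatment is set to $d'$ while the mediator responds to $d$. Write $\gamma_0(d,m,x)=E(Y|D=d,M=m,X=x)$. Under the usual identifying assumptions \citep{RG,Pearl,Imai},
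\begin{equation}\label{eq:pearl}
\theta_0^{ME}(d,d')=\int\gamma_0(d',m,x)\,\dd P(m|d,x)\,\dd P(x).
\end{equation}
The causal assumptions enter only through this formula, so we take it as the target. Total, direct, and indirect responses are differences of two values of $\theta_0^{ME}$, and they inherit any uniform bound.

The incremental response is $\theta_0^{ME,\nabla}=\nabla_{d'}\theta_0^{ME}$. Under the assumptions below, $\nabla_{d'}\gamma_0$ is bounded. Hence $\theta_0^{ME,\nabla}$ equals \eqref{eq:pearl} with $\nabla_{d'}\gamma_0$ in place of $\gamma_0$, which is the quantity SXG estimate.

\subsection{Sequential kernel embedding}

Each variable has its own kernel, and a tuple of variables has the product kernel. For example, $(d,x)$ has features $\phi(d)\otimes\phi(x)\in\cH_{\mathcal D}\otimes\cH_{\mathcal X}$.

\begin{assumption}[Regularity]\label{as:reg}
The spaces $\mathcal D,\mathcal M,\mathcal X$ are Polish. Their kernels are continuous, with features bounded in norm by $\kappa_d,\kappa_m,\kappa_x$. The conditional second moment of $Y$ given its regressors is at most $\sigma^2$. For incremental responses, $\mathcal D\subset\mathbb R$ is open, $\nabla_d\nabla_{d'}k_{\mathcal D}(d,d')$ exists and is continuous, and $\|\nabla_d\phi(d)\|\leq\kappa_d'$.
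\end{assumption}

These conditions are contained in Assumptions~4.1 and~4.2 of SXG, who also require a bounded outcome and characteristic kernels. They make the RKHSs separable and the feature maps continuous. In the incremental case, $\nabla_d\phi(d)$ exists in norm and is continuous \citep[Lemma~4.34]{SC}.

\begin{assumption}[Smoothness and effective dimension]\label{as:smooth}
The regression of $Y$ on $(D,M,X)$ has parameters $(b,c)$, and the regression of $\phi(M)$ on $(D,X)$ has parameters $(b_1,c_1)$. Their operators are $\langle\gamma_0,\cdot\rangle$ and $A_1$, so the ingredients of \eqref{eq:pearl} satisfy
\begin{align*}
\gamma_0(d,m,x)&=\langle\gamma_0,\phi(d)\otimes\phi(m)\otimes\phi(x)\rangle,\\
\mu_m(d,x)&:=\int\phi(m)\,\dd P(m|d,x)=A_1\{\phi(d)\otimes\phi(x)\}.
\end{align*}
\end{assumption}

\begin{algo}[Mediated response estimator of SXG]\label{alg:med}
Fit the two regressions by \eqref{eq:ridge}, with penalties $\lambda$ and $\lambda_1$, to obtain $\hat\gamma$ and $\hat A_1$. With $\hat\mu_m(d,x)=\hat A_1\{\phi(d)\otimes\phi(x)\}$, return
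$$
\hat\theta^{ME}(d,d')=\frac1n\sum_{i=1}^n\langle\hat\gamma,\phi(d')\otimes\hat\mu_m(d,X_i)\otimes\phi(X_i)\rangle,
\qquad \hat\theta^{ME,\nabla}=\nabla_{d'}\hat\theta^{ME}.
$$
\end{algo}

Algorithm~4.1 of SXG evaluates this expression with kernel matrices. Their sequential kernel embedding is $E\{\mu_m(d,X)\otimes\phi(X)\}$. We now show that it is a product of three operators. Define
$$
J_d:h\mapsto\phi(d)\otimes h,\qquad S=E\{\phi(X)\otimes\phi(X)\},\qquad \hat S=E_n\{\phi(X)\otimes\phi(X)\},
$$
where $J_d$ maps $\cH_{\mathcal X}$ to $\cH_{\mathcal D}\otimes\cH_{\mathcal X}$ and $\|J_d\|_{\op}\leq\kappa_d$.

\begin{proposition}[Factorization]\label{prop:factor}
Under Assumptions~\ref{as:reg} and~\ref{as:smooth}, with $u=\phi(d')$,
$$
\theta_0^{ME}(d,d')=\langle\gamma_0,u\otimes(A_1J_dS)\rangle,\qquad
\hat\theta^{ME}(d,d')=\langle\hat\gamma,u\otimes(\hat A_1J_d\hat S)\rangle.
$$
The same formulae with $u=\nabla_{d'}\phi(d')$ give the incremental response and its estimator.
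\end{proposition}

\begin{proof}
The features are bounded, so their integrals commute with bounded linear maps. The inner integral in \eqref{eq:pearl} is therefore $\langle\gamma_0,\phi(d')\otimes\mu_m(d,x)\otimes\phi(x)\rangle$. Moreover,
$$
\mu_m(d,x)\otimes\phi(x)=\{A_1J_d\phi(x)\}\otimes\phi(x)=A_1J_d\{\phi(x)\otimes\phi(x)\}.
$$
Integrating over $x$ gives the first formula. The same identity with hats, averaged over the sample, gives the second. For the last claim, differentiate in $d'$.
\end{proof}

\subsection{Uniform consistency with finite sample rates}

Below, $C'$ depends only on the constants and norms in the assumptions, and $\|\cdot\|_\infty$ is the supremum over both doses.

\begin{theorem}[Uniform consistency of mediated response curves]\label{thm:med}
Suppose Assumptions~\ref{as:reg} and~\ref{as:smooth} hold. Set $\lambda=n^{-1/(c+1/b)}$ and $\lambda_1=n^{-1/(c_1+1/b_1)}$. Then for every $n\geq1$,
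$$
E\|\hat\theta^{ME}-\theta_0^{ME}\|_\infty\leq C'\{r(n,b,c)+r(n,b_1,c_1)\}.
$$
The same bound holds for $E\|\hat\theta^{ME,\nabla}-\theta_0^{ME,\nabla}\|_\infty$.
\end{theorem}

The proof is in Appendix~\ref{sec:main}. By Markov's inequality the errors are $O_p$ of the right hand side, which for $c,c_1\leq2$ is Theorem~4.2 of SXG. As $b,b_1\to\infty$, the rate approaches $n^{-1/4}$ when $c=c_1=2$ and $n^{-1/3}$ when $c=c_1=3$.

\begin{remark}[Uniformity in the dose]
SXG bound $(E_n-E)\{\mu_m(d,X)\otimes\phi(X)\}$ by a concentration inequality for a single mean embedding. That inequality gives an event which may depend on $d$, whereas the theorem needs one event for all $d$. The factorization supplies this step: the quantity equals $A_1J_d(\hat S-S)$, and $\hat S-S$ does not involve $d$.
\end{remark}

\section{Time-varying response curves}\label{sec:time}

\subsection{Robins' g-formula}

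As in Theorem~5.2 of SXG, there are two periods, with covariates $(X_1,X_2)$ and treatments $(D_1,D_2)$. Now $\gamma_0$ is the regression of $Y$ on all four. Under the sequential identifying assumptions of \citet{Robins}, the mean outcome at doses $(d_1,d_2)$ is
$$
\theta_0^{GF}(d_1,d_2)=\int\gamma_0(d_1,d_2,x_1,x_2)\,\dd P(x_2|d_1,x_1)\,\dd P(x_1).
$$
For a second population $\tilde P$ that shares the regression $\gamma_0$, the curve $\theta_0^{DS}$ is the same integral with $\tilde P$ in place of $P$. Incremental responses are derivatives in $d_2$.

\subsection{Sequential kernel embedding}

The estimators of SXG follow Algorithm~\ref{alg:med}, with $(D_1,X_2,X_1)$ in the roles of $(D,M,X)$ in the second regression and with $u=\phi(d_1)\otimes\phi(d_2)$ in place of $\phi(d')$. To match the earlier notation, list the tensor factor for $x_2$ before the one for $x_1$, which leaves the product kernel unchanged.

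Let $A_4$ be the operator for the regression of $\phi(X_2)$ on $(D_1,X_1)$, let $\hat A_4$ be its ridge estimate with penalty $\lambda_4$, and build $S$ and $\hat S$ from $X_1$. The proof of Proposition~\ref{prop:factor} then reads
\begin{equation}\label{eq:factor2}
\theta_0^{GF}(d_1,d_2)=\langle\gamma_0,u\otimes(A_4J_{d_1}S)\rangle,\qquad
\hat\theta^{GF}(d_1,d_2)=\langle\hat\gamma,u\otimes(\hat A_4J_{d_1}\hat S)\rangle.
\end{equation}
For $\theta_0^{DS}$, replace $A_4$ and $S$ by their counterparts under $\tilde P$. For $\hat\theta^{DS}$, estimate these from $\tilde n$ observations drawn from $\tilde P$, with penalty $\lambda_5$. For incremental responses, take $u=\phi(d_1)\otimes\nabla_{d_2}\phi(d_2)$.

\subsection{Uniform consistency with finite sample rates}

\begin{theorem}[Uniform consistency of time-varying response curves]\label{thm:time}
Suppose Assumption~\ref{as:reg} holds and the regression of $Y$ on $(D_1,D_2,X_1,X_2)$ has parameters $(b,c)$. Set $\lambda=n^{-1/(c+1/b)}$. The following hold for all $n,\tilde n\geq1$.
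\begin{enumerate}
\item If the regression of $\phi(X_2)$ on $(D_1,X_1)$ has parameters $(b_4,c_4)$ under $P$, and $\lambda_4=n^{-1/(c_4+1/b_4)}$, then
$$E\|\hat\theta^{GF}-\theta_0^{GF}\|_\infty\leq C'\{r(n,b,c)+r(n,b_4,c_4)\}.$$
\item If that regression has parameters $(b_5,c_5)$ under $\tilde P$, and $\lambda_5=\tilde n^{-1/(c_5+1/b_5)}$, then
$$E\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty\leq C'\{r(n,b,c)+r(\tilde n,b_5,c_5)\}.$$
\end{enumerate}
The same bounds hold for the incremental responses.
\end{theorem}

The proof is in Appendix~\ref{sec:main}. Theorem~5.2 of SXG follows by Markov's inequality.

\section{Discussion}

The proof is short because the uniform bound passes through the RKHS norm. Prediction error weights the estimation error by $T$, which then has to be related to $(\hat T+\lambda)^{-1}$. The RKHS norm carries no such weight. Lemma~\ref{lem:ridge} allows any Hilbert valued response, so replacing $Y$ by bounded features $\phi(Y)$ also gives the rates of SXG for counterfactual distribution embeddings. Their semiparametric results for binary treatments need prediction error rates as well, and we do not revisit them.

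\appendix

\section{Nonparametric consistency proofs}\label{sec:proofs}

\subsection{Ridge rate}\label{sec:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Write $r=r(n,b,c)$. Since $1/n=\lambda^{c+1/b}$ and $\lambda\leq1$,
\begin{equation}\label{eq:balance}
r^2=\lambda^{c-1}=\frac{\lambda^{-1/b}}{n\lambda}\geq\frac1{n\lambda}.
\end{equation}
Put $\varepsilon=V-AZ$, $R=(\hat T+\lambda)^{-1}$, and $B=A(T+\lambda)^{-1}$. By \eqref{eq:ridge}, $\hat A-A=E_n(\varepsilon\otimes RZ)-\lambda AR$. Substituting $A=B(\hat T+\lambda)-B(\hat T-T)$ in the last term,
\begin{equation}\label{eq:split}
\hat A-A=\underbrace{E_n(\varepsilon\otimes RZ)}_{\text{noise}}
-\underbrace{\lambda B}_{\text{bias}}
+\underbrace{B(\hat T-T)\,\lambda R}_{\text{design}}.
\end{equation}
We bound each term in mean square. Twice we use the scalar inequality
\begin{equation}\label{eq:scalar}
\frac{\tau}{(\tau+\lambda)^2}\leq\frac1\lambda\min\Big(1,\frac\tau\lambda\Big),\qquad\tau\geq0.
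\end{equation}
\begin{enumerate}
\item \emph{Noise.} Given $W_1,\dots,W_n$, the operator $R$ is fixed and the $\varepsilon_i$ are independent and centered, with second moments at most $\sigma^2$. By \eqref{eq:var}, and then \eqref{eq:scalar} applied to $\hat T$, the conditional mean square of the noise is at most
\begin{equation}\label{eq:noise}
\frac{\sigma^2}{n}E_n\|RZ\|^2
=\frac{\sigma^2}{n}\sum_j\langle e_j,R\hat TRe_j\rangle
\leq\frac{\sigma^2}{n\lambda}\sum_j\min\Big(1,\frac{\langle e_j,\hat Te_j\rangle}{\lambda}\Big).
\end{equation}
The mean of a minimum is at most the minimum of the means, and $E\langle e_j,\hat Te_j\rangle=\eta_j$. So the last sum has mean at most $N=\sum_j\min(1,\eta_j/\lambda)$. If $b=1$, then $N\leq\kappa^2/\lambda$. If $b>1$, then
$$N\leq\int_0^\infty\min(1,C\tau^{-b}/\lambda)\,\dd\tau=\frac{b}{b-1}(C/\lambda)^{1/b}.$$
In both cases $N\leq\bar C\lambda^{-1/b}$. By \eqref{eq:balance}, the noise has mean square at most $\sigma^2\bar Cr^2$.

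\item \emph{Bias.} Let $s=(c-1)/2\in(0,1]$. Since $\tau^s\lambda^{1-s}\leq\tau+\lambda$ for $\tau\geq0$,
$$\|\lambda B\|\leq\|G\|\,\|\lambda T^s(T+\lambda)^{-1}\|_{\op}\leq\|G\|\lambda^s=\|G\|r.$$

\item \emph{Design.} We have $\|\lambda R\|_{\op}\leq1$ and $B(\hat T-T)=(E_n-E)(BZ\otimes Z)$. By \eqref{eq:var}, and then \eqref{eq:scalar} applied to $T$, the design term has mean square at most
$$
\frac{\kappa^2}{n}E\|BZ\|^2=\frac{\kappa^2}{n}\|A(T+\lambda)^{-1}T^{1/2}\|^2\leq\frac{\kappa^2\|A\|^2}{n\lambda}\leq\kappa^2\|A\|^2r^2.
$$
\end{enumerate}
The triangle inequality in mean square completes the proof.
\end{proof}

\subsection{Main results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:med}]
By Proposition~\ref{prop:factor}, the error at $(d,d')$ equals
$$
\langle\hat\gamma-\gamma_0,u\otimes(\hat A_1J_d\hat S)\rangle
+\langle\gamma_0,u\otimes\{(\hat A_1-A_1)J_d\hat S\}\rangle
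+\langle\gamma_0,u\otimes\{A_1J_d(\hat S-S)\}\rangle.
$$
It is continuous in the doses, so its supremum is measurable. Write $\Delta_\gamma=\|\hat\gamma-\gamma_0\|$, $\Delta_A=\|\hat A_1-A_1\|$, and $\Delta_S=\|\hat S-S\|$. We have $\|J_d\|_{\op}\leq\kappa_d$, $\|\hat S\|\leq\kappa_x^2$, and $\|u\|\leq\kappa_u$, where $\kappa_u=\kappa_d$ for the response and $\kappa_u=\kappa_d'$ for its increment. Hence, for every sample,
\begin{equation}\label{eq:uniform}
\|\hat\theta-\theta_0\|_\infty\leq\kappa_u\kappa_d\big\{\kappa_x^2\Delta_\gamma(\|A_1\|+\Delta_A)+\kappa_x^2\|\gamma_0\|\Delta_A+\|\gamma_0\|\|A_1\|\Delta_S\big\}.
\end{equation}
Let $r=r(n,b,c)$ and $r'=r(n,b_1,c_1)$, and let $\lesssim$ hide constants from the assumptions. Lemma~\ref{lem:ridge} with $V=Y$ gives $E\Delta_\gamma^2\lesssim r^2$. With $V=\phi(M)$, which is bounded by $\kappa_m$, it gives $E\Delta_A^2\lesssim r'^2$. By \eqref{eq:var}, $E\Delta_S^2\leq\kappa_x^4/n$. The Cauchy--Schwarz inequality now gives
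$$
E\|\hat\theta-\theta_0\|_\infty\lesssim r+rr'+r'+n^{-1/2}\lesssim r+r',
$$
because $n^{-1/2}\leq r'\leq1$. No independence among $\hat\gamma$, $\hat A_1$, and $\hat S$ was used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The formulae \eqref{eq:factor2} have the same form as those of Proposition~\ref{prop:factor}. So the preceding proof applies with $A_4$ in place of $A_1$, with $r'=r(n,b_4,c_4)$, and with $\kappa_u=\kappa_d^2$ or $\kappa_d\kappa_d'$. Under distribution shift, $\Delta_A$ and $\Delta_S$ are computed from the second sample. Then $r'=r(\tilde n,b_5,c_5)$, and $n^{-1/2}$ becomes $\tilde n^{-1/2}\leq r'$.
\end{proof}

\section{Exponential tails}\label{sec:tails}

For bounded outcomes and sufficiently large $n$, the supplement of SXG gives bounds with logarithmic dependence on the failure probability. The decomposition \eqref{eq:split} gives bounds of the same form for every $n$.

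We use Bernstein's inequality for vectors, a consequence of \citet[Theorem~3.4]{Pinelis}. Let $\xi_i$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\leq L$ and $\sum_iE\|\xi_i\|^2\leq v$. Then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_i\xi_i\Big\|\leq(2vt)^{1/2}+Lt.
\end{equation}

\begin{proposition}[High probability rates]
In any case of Theorem~\ref{thm:med} or~\ref{thm:time}, let $r$ and $r'$ be the two rates in the bound, and suppose $|Y|\leq\sigma$ almost surely. For all sample sizes and all $t\geq1$, with probability at least $1-14e^{-t}$,
$$
\|\hat\theta-\theta_0\|_\infty\leq C'\{t(r+r')+t^2rr'\}.
$$
\end{proposition}

\begin{proof}
Return to the proof of Lemma~\ref{lem:ridge}, now with $\|V\|\leq\sigma$ and hence $\|\varepsilon\|\leq2\sigma$. Recall that $1/(n\lambda)\leq r^2\leq r$ and that the bias is at most $\|G\|r$.

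For the design term, apply \eqref{eq:bern} to $(BZ_i\otimes Z_i-BT)/n$. Here $L=2\kappa^2\|A\|/(n\lambda)\lesssim r$, and $v\lesssim r^2$ by step~3. So this term is $\lesssim tr$.

For the noise, the right hand side of \eqref{eq:noise} is at most $\sigma^2E_nq$, where
$$
q=\frac1{n\lambda}\Big(\sum_{j:\,\eta_j>\lambda}1+\sum_{j:\,\eta_j\leq\lambda}\frac{\langle e_j,Z\rangle^2}{\lambda}\Big),
\qquad Eq=\frac{N}{n\lambda}\lesssim r^2.
$$
Each of the two sums is at most $\kappa^2/\lambda$, so $0\leq q/n\leq2\kappa^2/(n\lambda)^2\lesssim r^2$. Applying \eqref{eq:bern} to $(q_i-Eq)/n$, with $L\lesssim r^2$ and $v=E(q^2)/n\lesssim r^4$, gives $E_nq\lesssim tr^2$. Next apply \eqref{eq:bern} to $(\varepsilon_i\otimes RZ_i)/n$ given $W_1,\dots,W_n$, with $L=2\sigma\kappa/(n\lambda)\lesssim r$ and $v=\sigma^2E_nq$. The noise is then $\lesssim tr$.

Thus $\|\hat A-A\|\lesssim tr$ with probability at least $1-6e^{-t}$. Use this bound for both regressions. One more application of \eqref{eq:bern}, to $\hat S-S$, gives $\Delta_S\lesssim tr'$ with probability at least $1-2e^{-t}$. Insert the three bounds into \eqref{eq:uniform}.
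\end{proof}

\end{document}
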